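# Signalling and Control in LQG Systems with Adversarial Disturbances: A Finite-Dimensional Formula for the Control-Coding Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider simultaneous signalling and control of a time-invariant linear-quadratic Gaussian partially observable stochastic system (LQG-POSS) that is also driven by a disturbance of bounded mean power. The disturbance is chosen by an adversary who knows the code, the message and the past noise. We assume stabilizability, detectability through the cost, nondegenerate output noise, and an excitation condition that holds whenever the disturbance can move every state and output coordinate.

In the first part of the paper, we show that the worst-case control-coding capacity equals the value of a finite-dimensional log-determinant problem, taken right-continuous in the cost. It is achieved by deterministic codes of bounded order, which rotate the encoder state using randomness extracted from the output. In the second part, we obtain achievable rates for nonlinear systems near a linear one. We also recover the rates of stable stationary Gaussian strategies as the disturbance power tends to zero, and give an example of positive capacity in which affine feedback codes achieve no positive rate.

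## I. Introduction, Main Results, Literature

In this paper we determine how fast a controller can signal through the system it regulates when the model of that system is not exact.

Charalambous and Louka [1, Theorems III.1, III.2, IV.1] expressed the control-coding (CC) capacity $C_{FB}(\kappa)$ of the LQG-POSS through two filtering Riccati equations and one control Riccati equation. Their coding theorem assumes information stability, and their asymptotic formula assumes that the strategies converge. The capacity was later reduced to a convex program [2], [3]. All these results require the system to be exactly linear and Gaussian.

We add a disturbance, which may stand for a jammer, a nonlinearity or unmodelled dynamics. A single code must then

(1) meet the average cost constraint for every admissible disturbance, and

(2) be decoded reliably for every admissible disturbance.

### A. Problem Formulation and Main Results

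*1) LQG-POSS with disturbances.* The state $X_t\in\mathbb R^{n_x}$, input $A_t\in\mathbb R^{n_a}$, output $Y_t\in\mathbb R^{n_y}$ and disturbance $d_t$ satisfy
$$
X_{t+1}=FX_t+BA_t+B_dd_t+GW_t,\qquad Y_t=CX_t+DA_t+D_dd_t+NW_t. \tag{1}
$$
The $W_t$ are independent centred Gaussian vectors with covariance $K_W$. The initial state $X_1$ is Gaussian and independent of them. We write $u=(x,a,d)$, $u_t=(X_t,A_t,d_t)$, and abbreviate (1) as
$$
(X_{t+1},Y_t)=\Phi u_t+V_t,\qquad V_t=(GW_t,NW_t),\qquad K_V=\operatorname{cov}(V_t).
$$
The first block row of $\Phi$ is $\Phi_x$, and $\iota x=(x,0)\in\mathbb R^{n_x+n_y}$. The running cost is $\gamma(u)=\|x\|_Q^2+\|a\|_R^2$, where $\|x\|_Q^2=x^\top Qx$. A quadratic form and its symmetric matrix are denoted by the same letter. Rates are in nats.

**Assumptions I.1.**

**(A1)** $NK_WN^\top\succ0$, $R\succ0$, $Q\succeq0$, $(F,B)$ is stabilizable, and $(F,Q^{1/2})$ is detectable.

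**(A2)** Let $\Sigma_t^\circ$ be the one-step Kalman prediction error covariance for (1) when $d_t$ is independent standard white Gaussian noise and $\Sigma_1^\circ=0$. Then $\Sigma_t^\circ\succ0$ for some $t$.

Condition (A2) holds if $K_V\succ0$. It also holds, whatever $K_V$ is, if $\binom{B_d}{D_d}$ has full row rank.

*2) Operational protocol.* A code consists of a uniform message $M\in\{1,\dots,M^{(n)}\}$, deterministic strategies $A_t=g_t(M,Y^{t-1})$, and a decoder based on $Y^n$.

A *disturbance* is a square-integrable process such that $d_t$ is a function of $(M,X_1,W^{t-1})$ and of independent private randomness. It may depend on the code. Thus the adversary knows $X_t$ and $A_t$, but not $W_t$. The *power* of the disturbance is $\frac1n\mathbf E\sum_t|d_t|^2$, and the resulting *cost* is $\frac1n\mathbf E\sum_t\gamma(u_t)$.

Fix $\delta>0$. A pair $(r,\kappa)$ with $r\ge0$ is *achievable* if there are codes with the following properties, where both suprema are over disturbances of power at most $\delta$:

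- $\liminf_n\frac1n\log M^{(n)}\ge r$;
- the supremum of the average error probability tends to zero;
- the supremum of the cost has limit superior at most $\kappa$.

The *robust CC capacity* $C_{rob}(\kappa,\delta)$ is the supremum of the achievable $r$, with $\sup\emptyset=-\infty$.

*3) Main results.*

*1.1) Theorem II.1.* Under (A1) and (A2), $C_{rob}(\kappa,\delta)$ is given by an optimization over matrices whose sizes depend only on $(n_x,n_a,n_y)$. The converse covers all nonlinear and time-varying codes. The case $B_d=0$, $D_d=0$ is the undisturbed problem.

*1.2) Corollary IV.1.* Under the same assumptions, the formula gives the capacity when the disturbance power may grow linearly with the cost. One code then serves all nonlinear systems in a sector around the linear one.

*1.3) Corollary IV.2.* Assume (A1) and convergence of the undisturbed Kalman filter to a stabilizing solution. As $\delta\downarrow0$, the rate of every stable time-invariant Gaussian strategy is achieved robustly, with an arbitrarily small increase in cost. This does not need (A2).

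*1.4) Proposition IV.1.* Affine feedback codes can have rate zero while $C_{rob}>0$.

### B. Relations to Past Literature

For $d=0$, Rips and Sabag [2] extended the method of [4] to obtain a convex upper bound on $C_{FB}$. Jahangiri and Talebi [3] proved that this bound is tight for vector systems. These are the results closest to ours. Our converse uses the two nested estimators of [1] and the relaxed Riccati equation of [2], [4], inside a disturbance that is itself optimized.

Placing the message in the initial state of an unstable encoder goes back to Schalkwijk and Kailath [5] and Elia [6]. Fay and Sabag [7] showed that such affine codes are optimal for scalar channels with rational noise spectrum. By Proposition IV.1, they do not suffice here.

Input-correlated jamming of memoryless Gaussian channels was studied in [8], [9]. Arbitrarily varying channels with coloured Gaussian noise and no feedback were studied in [10]. Feedback coding against norm-limited deterministic noise is the subject of [11]; in our model the Gaussian output noise is essential to the code. The use of feedback to generate common randomness against a jammer is classical [12].

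From robust control we borrow the game Riccati recursion [13], mixed $H_2/H_\infty$ dissipation inequalities [14], and the elimination of controller gains [15]. We also use the device of treating a Riccati iterate as an exact solution for a modified cost [16].

The main new step is Lemma III.4, which constructs a code from the Lagrange multipliers of the worst Gaussian disturbance.

## II. Characterization of $C_{rob}$ via Quadratic Certificates

For $\tau>0$ and $P\succ0$, put
$$
q(u)=\gamma(u)-\tau|d|^2+\|\Phi_xu\|_P^2-\|x\|_P^2,\qquad \kappa_P=\operatorname{tr}(PGK_WG^\top).
$$

**Definition II.1** (Certificate). A certificate of order $k$ consists of $\tau>0$, $P\succ0$, gains $\Gamma_1\in\mathbb R^{n_a\times k}$ and $\Gamma_2\in\mathbb R^{n_a\times n_x}$, and positive definite quadratic forms $\mathcal S(m,x)$ and $\mathcal Z(m,v)$, where $m\in\mathbb R^k$ and $v\in\mathbb R^{n_x+n_y}$. They must satisfy:

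**(C1)** $q(x,\Gamma_2x,d)<0$ for all $(x,d)\neq0$.

**(C2)** $\mathcal Z(m,\Phi u)+q(u)<\mathcal S(m,x)$ for all $(m,x,d)\ne0$, where $u=(x,\Gamma_1m,d)$.

**(C3)** $\mathcal S(0,x)=\mathcal Z(0,\iota x)$ and $\min_m\mathcal S(m,x)\le\min_m\mathcal Z(m,\iota x)$ for all $x$.

Its rate and its noise cost are
$$
r_c=\frac12\log\frac{\det\mathcal Z_{mm}}{\det\mathcal S_{mm}},\qquad \kappa_c=\kappa_P+\operatorname{tr}(\mathcal Z_{vv}K_V).
$$
We allow $k=0$, with $r_c=0$.

**Theorem II.1** (Complete characterization of $C_{rob}$). *Suppose (A1) and (A2) hold and $\delta>0$. For every $\kappa\ge0$,*
$$
C_{rob}(\kappa,\delta)=\lim_{\kappa'\downarrow\kappa}\ \sup\big\{r_c:\ \text{certificates of order }k\le n_x+n_a\text{ with }\kappa_c+\tau\delta\le\kappa'\big\}. \tag{2}
$$
*Rate and cost are approached by the deterministic codes (5), whose state has dimension at most $2n_x+n_a$.*

The supremum in (2) is monotone in $\kappa'$, so the limit can be omitted at all but countably many $\kappa$.

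## III. Proof of the Characterization via Information States

We proceed in four steps. Step #1 proves achievability, and Steps #2–#4 prove the converse.

*Step #1. From a certificate to a code.*

**Lemma III.1** (Achievability). *Suppose (A1) holds. For every certificate, the pair $(\max\{r_c,0\},\,\kappa_c+\tau\delta)$ is achievable.*

*Proof.* (i) *Rotations.* Change coordinates in $m$ so that $\mathcal S_{mm}=I$. Put $T=\mathcal Z_{mm}^{1/2}$ and $\mathcal Z_0(m,x)=\mathcal Z(m,\iota x)$. Then $\log\det T=r_c$.

By (C3), $\mathcal Z_{xm}T^{-2}\mathcal Z_{mx}\preceq\mathcal S_{xm}\mathcal S_{mx}$. Hence $\mathcal Z_{xm}T^{-1}=\mathcal S_{xm}\bar O$ for a contraction $\bar O$. By the singular value decomposition, $\bar O=\sum_i\pi_iO_i$ is a finite convex combination of orthogonal matrices, with all $\pi_i>0$. Therefore
$$
\sum_i\pi_i\,\mathcal S(O_iTm,x)=\mathcal Z_0(m,x). \tag{3}
$$

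(ii) *Gains.* Completing the square gives matrices $L_1,L_2$ such that
$$
\mathcal Z'(m,(x,y)):=\mathcal Z_0(m-L_1y,\,x-L_2y)\le\mathcal Z(m,(x,y)).
$$
For $w=(w_0,w_1,w_2)$ and $\xi\in\mathbb R^{n_x}$, define
$$
\phi(w;\xi;m,x,d)=q(u)+\mathcal Z'(m-w_1,\Phi u-\iota w_2)-\mathcal S(m,x-\xi),\qquad u=(x,\Gamma_1m+w_0,d).
$$
This form is strictly convex in $w$, since $R\succ0$ and $\mathcal Z_0\succ0$. It is strictly concave in $(m,x,d)$ by (C2). It therefore has a saddle point that is linear in $\xi$, with $w_j=H_j\xi$ for some matrices $H_j$.

We can always choose $w$ so that $a=\Gamma_2x$ and the $\mathcal Z'$ term vanishes. Thus
$$
\min_w\phi\le q(x,\Gamma_2x,d)-\mathcal S(m,x-\xi),
$$
and by (C1) the saddle value is negative when $\xi\ne0$. For $\xi=0$ we use (C2). We conclude that, for some $\epsilon_0>0$,
$$
\phi(H\xi;\xi;m,x,d)\le-\epsilon_0|(\xi,m,x,d)|^2. \tag{4}
$$

(iii) *The code.* Partition $[0,1)$ into intervals $J_i$ of lengths $\pi_i$. For a large constant $\nu$, let $i_t$ be the index of the interval containing $\nu Y_{t,1}\bmod1$, where $Y_{t,1}$ is the first output coordinate. The message selects a point $m_1\in[0,1]^k$. Set $\xi_1=0$ and
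$$
A_t=\Gamma_1m_t+H_0\xi_t,\qquad m_{t+1}=O_{i_t}T(m_t-H_1\xi_t-L_1Y_t),\qquad \xi_{t+1}=H_2\xi_t+L_2Y_t. \tag{5}
$$

(iv) *Cost.* For every polynomial $f$,
$$
\sup_{b\in\mathbb R}\Big|\mathbf E\big\{f(V_t)\,\mathbf 1[\nu(b+(NW_t)_1)\bmod 1\in J_i]\big\}-\pi_i\mathbf Ef(V_t)\Big|\longrightarrow0\quad(\nu\to\infty). \tag{6}
$$
Indeed, conditioning on $(NW_t)_1$ turns the first expectation into the integral of a fixed $L^1$ function against a periodic indicator. The convergence is clear for step functions, and these are dense in $L^1$.

Let $\mathcal F_t$ be generated by $(M,X_1,W^{t-1})$ and the adversary's randomness. Put $\mathcal V_t=\|X_t\|_P^2+\mathcal S(m_t,X_t-\xi_t)$. If $i_t$ had law $\pi$ and were independent of $(\mathcal F_t,W_t)$, then (3) would give
$$
\mathbf E\{\mathcal V_{t+1}|\mathcal F_t\}-\mathcal V_t+\gamma(u_t)-\tau|d_t|^2\le\kappa_c+\phi(H\xi_t;\xi_t;m_t,X_t,d_t).
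$$
On $\{i_t=i\}$, $\mathcal V_{t+1}$ is a fixed quadratic form in $(\xi_t,m_t,X_t,d_t,V_t)$. Fix $\epsilon\in(0,\epsilon_0)$. By (6), for large $\nu$, using the actual $i_t$ changes the left side by at most $\epsilon(1+|(\xi_t,m_t,X_t,d_t)|^2)$. Using (4) and summing, we obtain for every disturbance
$$
\mathbf E\mathcal V_{n+1}+\mathbf E\sum_t\gamma(u_t)\le\mathbf E\mathcal V_1+n(\kappa_c+\epsilon)+\tau\mathbf E\sum_t|d_t|^2. \tag{7}
$$
By (6) we may also assume that $\mathbb P\{i_t=i|\mathcal F_t\}\le e^{\epsilon}\pi_i$.

(v) *Decoding.* If $r_c\le0$, use a single message. Otherwise take $\epsilon<r_c/2$ and $\lfloor e^{n(r_c-2\epsilon)}\rfloor$ messages. By (5), $m_{n+1}$ equals $\Psi m_1$ plus a function of $Y^n$, where
$$
\Psi=O_{i_n}T\cdots O_{i_1}T,\qquad|\det\Psi|=e^{nr_c}.
$$
The decoder returns a message point for which this expression has norm at most $n$. By (7) and Markov's inequality, the true point fails this test with probability $O(1/n)$.

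Any other error requires a second message point $m'$ with $|\Psi(m'-m_1)|\le2n$. This event depends only on $(M,i^n)$. Draw the message points independently and uniformly, and draw $i^n$ independently with law $\pi^{\otimes n}$. A volume bound then gives this event probability at most $(4n)^ke^{-2n\epsilon}$. Fix a codebook that satisfies this bound.

Under any disturbance, the law of $i^n$ given $M$ is at most $e^{n\epsilon}\pi^{\otimes n}$. The total error probability is therefore at most $O(1/n)+(4n)^ke^{-n\epsilon}$, uniformly over disturbances of power at most $\delta$. Finally, let $\epsilon\downarrow0$ by a diagonal argument. ∎

*Step #2. Separation of the control part.*

In Steps #2–#4 we assume (A1) and (A2). We fix codes achieving $(r,\kappa)$ and a number $\kappa'>\kappa$.

A disturbance of power $b>\delta$ can be *diluted*: use it with probability $\delta/b$, and use $d=0$ otherwise. The diluted disturbance has power $\delta$. Hence the cost and error probability of the original one are at most $b/\delta$ times the corresponding suprema at power $\delta$.

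In particular, for large $n$, every disturbance makes $X_t$ and $A_t$ square integrable. By induction on $t$, the linear feedback rules used below therefore define disturbances. Fano's inequality gives, for each fixed $b$,
$$
I(M;Y^n)\ge n(r-o(1))\quad\text{uniformly over disturbances of power at most }b. \tag{8}
$$
The converse uses the codes only through (8) and the cost constraint.

**Lemma III.2** (Control Riccati recursion). *There are $\tau,\eta>0$, $P\succ0$, an integer $l$, and a form*
$$
q^*(u)=\|a-\Gamma_2x\|_{R_a}^2-\|d-d^*(x,a)\|_{R_d}^2\ \ge\ q(u)+\eta|u|^2, \tag{9}
$$
*with $R_a,R_d\succ0$ and $d^*$ linear, that have the following property. Put $\beta=\kappa'-\tau\delta-\kappa_P$. For infinitely many $n$, every $t_0\le n-l$ and every disturbance,*
$$
\mathbf E\sum_{t=t_0}^{n-l}\big[q^*(u_t)+\eta|u_t|^2\big]\le n\beta+\tau\mathbf E\sum_{t<t_0}|d_t|^2+(t_0+l)\kappa_P. \tag{10}
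$$
*In particular, (C1) holds by (9).*

*Proof.* See Appendix A. ∎

*Step #3. Gaussian test disturbances.*

We let the adversary maintain two nested estimates of the state, which play the roles of the two Kalman filters in [1].

A *test* consists of a covariance $\Theta\succeq0$ for a vector $h=(e,d')$ with $e\in\mathbb R^{n_x}$, matrices $\mathsf K,\mathsf F$ acting on $z\in\mathbb R^{n_x+n_a}$, and a symmetric matrix $\mathcal I$. The subscript $11$ denotes the leading $n_x\times n_x$ block. Define
$$
\mathsf Tz=(z,\mathsf Kz),\qquad \mathsf Jh=(e,0,d'),\qquad \mathsf H=\Phi\mathsf T-\iota\mathsf F,
$$
$$
\mathcal N(\Theta)=K_V+\Phi\mathsf J\Theta\mathsf J^\top\Phi^\top,\qquad \mathcal W=\mathcal W(\Theta)=\mathcal N(\Theta)-\iota\Theta_{11}\iota^\top.
$$
We require
$$
\mathcal M=\begin{pmatrix}\mathcal I&\mathsf H^\top\\ \mathsf H&\mathcal W\end{pmatrix}\succeq0.
$$
Note that $\mathcal M$ is affine in $(\Theta,\mathsf K,\mathsf F,\mathcal I)$. For $\Pi\succeq0$, $S\succeq0$ and $\mu>0$, put
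$$
\Pi^+=\Pi(I+\mathcal I\Pi)^{-1},\qquad U=\mathsf T\Pi\mathsf T^\top+\mathsf J\Theta\mathsf J^\top,
$$
$$
\mathcal L_0(\Pi)=\mu\log\det(I+\Pi\mathcal I)+\operatorname{tr}\big(S(\mathsf F\Pi^+\mathsf F^\top-\Pi_{11})\big)-\operatorname{tr}(q^*U).
$$
The matrix $\Pi^+$ is the error covariance of linear estimation from an observation with Fisher information $\mathcal I$. It is a minimum of affine functions of $\Pi$, so $\mathcal L_0$ is concave in $\Pi$.

**Lemma III.3** (Converse for one test). *For every test with $\mathcal M\succ0$, and all $S\succeq0$ and $\mu>0$,*
$$
\sup_{\Pi\succeq0}\mathcal L_0(\Pi)\ge2\mu r-\beta+\eta\operatorname{tr}\Theta. \tag{11}
$$

*Proof.* Let $\psi$ denote the left side. We may assume that it is finite.

(i) *Reaching $\Theta$.* We construct covariances $\Theta_t$ such that $(\Theta_1)_{11}=0$, $\Theta_t=\Theta$ from a fixed time $t_0$ onwards, and
$$
\mathcal N(\Theta_t)\succeq\iota(\Theta_{t+1})_{11}\iota^\top. \tag{12}
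$$
Use $\operatorname{diag}(\Sigma_t^\circ,I)$ before the first time at which $\Sigma_t^\circ\succ0$. At that time use $\vartheta\Theta$ with $\vartheta>0$ small. Since $\mathcal W\succ0$, there is $b>0$ such that, for all $\vartheta\le1$,
$$
\mathcal N(\vartheta\Theta)\succeq\vartheta\mathcal N(\Theta)\succeq\vartheta(1+b)\iota\Theta_{11}\iota^\top.
$$
So at each later step we can replace $\vartheta$ by $\min\{1,(1+b)\vartheta\}$.

(ii) *The first estimate.* Start from $e_1=0$. At time $t$, the adversary draws $d_t'$ given $e_t$ so that $h_t=(e_t,d'_t)$ is centred Gaussian with covariance $\Theta_t$. After seeing $W_t$, it uses (12) and private randomness to write
$$
\Phi\mathsf Jh_t+V_t=\omega_t+\iota e_{t+1},
$$
where $\omega_t$ and $e_{t+1}$ are independent centred Gaussian vectors and $\operatorname{cov}(e_{t+1})=(\Theta_{t+1})_{11}$. For $t\ge t_0$, we have $\operatorname{cov}(\omega_t)=\mathcal W$. The estimate $\hat X_t=X_t-e_t$ satisfies
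$$
(\hat X_{t+1},Y_t)=\Phi(\hat X_t,A_t,d_t-d_t')+\omega_t. \tag{13}
$$
Set $d_t=d_t'$ for $t<t_0$, and $d_t=0$ for $t>n-l$.

(iii) *The second estimate.* Let $\zeta,\zeta_t$ be independent standard Gaussian vectors, and put $\check X_{t_0}=\hat X_{t_0}+\zeta$. For $t_0\le t\le n-l$, define
$$
z_t=(\hat X_t-\check X_t,\ A_t-\Gamma_2\check X_t),\qquad \Pi_t=\mathbf Ez_tz_t^\top,\qquad \check u_t=\big(\check X_t,\Gamma_2\check X_t,d^*(\check X_t,\Gamma_2\check X_t)\big).
$$
Choose $d_t$ so that $u_t=\check u_t+\mathsf Tz_t+\mathsf Jh_t$. Introduce the observation
$$
\tilde Y_t=\big(\mathsf Hz_t+\omega_t,\ (\mathcal I-\mathsf H^\top\mathcal W^{-1}\mathsf H)^{1/2}z_t+\zeta_t\big),
$$
whose Fisher information about $z_t$ is $\mathcal I$. Let $\hat z_t$ be the best linear estimate of $z_t$ from $\tilde Y_t$, without intercept. Put $\check X_{t+1}=\hat X_{t+1}-\mathsf F(z_t-\hat z_t)$.

By (13) and induction, $\hat X_t$, $\check X_t$ and $A_t$ are functions of $(M,X_1,\omega^{t-1},\zeta,\zeta^{t-1})$. The vector $(h_t,\omega_t,\zeta_t)$ is independent of these variables. Also, $\check u_t$ lies in the kernel of $q^*$. Hence
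$$
(\Pi_{t_0})_{11}=I,\qquad(\Pi_{t+1})_{11}=\mathsf F\Pi_t^+\mathsf F^\top,\qquad \mathbf Eq^*(u_t)=\operatorname{tr}(q^*U_t),\qquad\mathbf E|u_t|^2\ge\operatorname{tr}\Theta,
$$
where $U_t$ is $U$ evaluated at $\Pi_t$.

Sum the inequalities $\mathcal L_0(\Pi_t)\le\psi$. The terms in $S$ telescope to at least $-\operatorname{tr}S$. Adding (10) gives
$$
\sum_{t=t_0}^{n-l}\big[\mu\log\det(I+\Pi_t\mathcal I)+\eta\mathbf E|u_t|^2\big]\le n(\psi+\beta)+O(1). \tag{14}
$$
In particular, the power of this disturbance is bounded in $n$. So (8) applies, and $\mathbf E|u_t|^2=O(n)$ for all $t$ by dilution and (15).

(iv) *Information.* By (13),
$$
(\hat X_{t+1}-\mathsf Fz_t,\ Y_t)=\Phi\check u_t+\mathsf Hz_t+\omega_t.
$$
Therefore the record $(Y^{t_0-1},\check X_{t_0},\tilde Y_{t_0},\dots,\tilde Y_{n-l},Y_{n-l+1},\dots,Y_n)$ determines every $\check X_t$, and it determines $Y^n$.

Each entry of the record is a signal plus nondegenerate Gaussian noise. That noise is independent of the signal, of $M$, and of the earlier entries. By the chain rule and the maximum entropy principle, $\tilde Y_t$ contributes at most $\frac12\log\det(I+\Pi_t\mathcal I)$ to the information about $M$. Each of the $t_0+l$ other entries contributes $O(\log n)$. Thus (8) gives
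$$
\sum_t\log\det(I+\Pi_t\mathcal I)\ge2n(r-o(1)).
$$
Substituting into (14) proves (11). ∎

*Step #4. From the worst test to a certificate.*

**Lemma III.4** (Duality). *For every $r'<r$ and $\kappa''>\kappa'$, there is a certificate of order at most $n_x+n_a$ with $r_c\ge r'$ and $\kappa_c+\tau\delta\le\kappa''$.*

*Proof.* See Appendix B. ∎

*Proof of Theorem II.1.* Lemma III.4 shows that every achievable $r$ is at most the right side of (2). Lemma III.1 and a diagonal argument as $\kappa'\downarrow\kappa$ give the opposite inequality. ∎

## IV. Nonlinear Systems and the Limit of Small Disturbances

**Corollary IV.1** (Nonlinear perturbations). *Suppose (A1) and (A2) hold, $\delta_0>0$ and $\rho\ge0$. Replace the power constraint by*
$$
\text{power}\le\delta_0+\rho\cdot\text{cost}.
$$
*Then the capacity at cost $\kappa$ is exactly $C_{rob}(\kappa,\delta_0+\rho\kappa)$. In particular, each nonnegative rate below this value is achieved by one code sequence on all nonlinear systems obtained from (1) by setting $d_t=\varphi_t(X^t,A^t)$, where the $\varphi_t$ are measurable and*
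$$
|\varphi_t|^2\le\delta_0+\rho\big(\|X_t\|_Q^2+\|A_t\|_R^2\big).
$$

*Proof.* Put $\delta=\delta_0+\rho\kappa$. Take codes whose worst cost at power $\delta$ is at most $\kappa_n$, where $\kappa_n\downarrow\kappa$. Consider a disturbance in the new class, with power $b$ and cost $c$.

If $b\le\delta$, then $c\le\kappa_n$. Otherwise dilution gives $c\delta\le\kappa_nb\le\kappa_n(\delta_0+\rho c)$. For large $n$ this yields
$$
c\le\frac{\kappa_n\delta_0}{\delta-\rho\kappa_n}\longrightarrow\kappa.
$$
Thus $b$ is bounded, and by dilution the error probability vanishes uniformly.

Conversely, take codes for the new class. A disturbance with $b\le\delta$ and $c>\kappa$ belongs to that class, so $c\le\kappa+o(1)$. Dilution to power $\delta_0$ shows that the error probability vanishes uniformly for $b\le\delta$.

Finally, the processes $\varphi_t(X^t,A^t)$ are square integrable by induction on $t$, and they belong to the new class. ∎

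Next we compare with the undisturbed formula, allowing singular $K_V$.

**Corollary IV.2** (The limit $\delta\downarrow0$). *Suppose (A1) holds and the Kalman filter Riccati recursion of the undisturbed system converges to a stabilizing solution. Consider a finite-dimensional time-invariant linear strategy, driven by past outputs and independent white Gaussian noise $Z_t$, that stabilizes the closed loop. For $d=0$, let $\kappa_0$ be its average cost and let $r_0=\liminf_n\frac1nI(A^n\to Y^n)$. Then*
$$
\lim_{\delta\downarrow0}C_{rob}(\kappa,\delta)\ge r_0\qquad\text{for all }\kappa>\kappa_0.
$$
*Consequently, if $C_{FB}$ is the supremum of the rates of such strategies, as in the steady-state formula of [1, Theorem IV.1], then this limit equals $C_{FB}(\kappa)$ at every continuity point of $C_{FB}$.*

*Proof.* Consider the auxiliary system with $B_d=0$, $D_d=0$ and noise covariance $K_V+\epsilon I$. It satisfies (A2). On this system the given strategy has cost $\kappa_0+O(\epsilon)$.

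Take $M=Z^n$. Then $I(M;Y^n)=I(A^n\to Y^n)$ equals $H(Y^n)$ minus the sum of the entropies of the Kalman innovations. The extra noise adds an independent vector to $Y^n$, so it does not decrease $H(Y^n)$. Using the original stabilizing filter gain shows that it raises the limiting innovation covariance by $O(\epsilon)$. Hence (8) holds with $r=r_0-O(\epsilon)$.

For small $\epsilon$, Steps #2–#4 give a certificate for the auxiliary system with $r_c\ge r_0-O(\epsilon)$ and $\kappa_c<\kappa$. Removing the extra noise lowers $\kappa_c$. Conditions (C1) and (C2) are strict at $d=0$, so they hold for the original $B_d,D_d$ once $\tau$ is large. Apply Lemma III.1 with $\delta$ small, and let $\epsilon\downarrow0$.

The matching upper bound follows by taking $d=0$. ∎

The last result shows that the nonlinearity in (5) cannot be avoided in general. Call a code *affine* if $A_t=a_t(M)+\sum_{s<t}L_{t,s}Y_s$ with nonrandom coefficients $L_{t,s}$.

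**Proposition IV.1** (Affine codes can fail). *Let $X_1=0$, $X_{t+1}=d_t$, $Y_t=X_t+A_t+W_t$, $K_W=1$ and $\gamma(u)=a^2$. For $\kappa,\delta>0$,*
$$
C_{rob}(\kappa,\delta)=\frac12\log\Big(1+\frac{\kappa}{1+\delta}\Big).
$$
*If $\delta>\kappa$, affine codes achieve no positive rate.*

*Proof.* A white Gaussian disturbance gives the upper bound, since feedback does not increase the capacity of the white Gaussian channel.

For the lower bound, put $\sigma=\kappa/(1+\delta)$, $\Gamma_1=1$, $\Gamma_2=0$, $P=\epsilon$, $\tau=\sigma+5\epsilon$, and
$$
\mathcal S=\frac{(m-\sigma x)^2}{\sigma}+(1+3\epsilon)m^2+3\epsilon x^2,\qquad
\mathcal Z=\frac{((1+\sigma)m-\sigma y)^2}{\sigma}+(\sigma+3\epsilon)x^2+\epsilon y^2.
$$
Conditions (C1) and (C3) are immediate. In (C2), the left side minus the right side is $\epsilon[(m+x)^2-3m^2-4x^2-d^2]$, which is negative definite. As $\epsilon\downarrow0$, we have $r_c\to\frac12\log(1+\sigma)$ and $\kappa_c+\tau\delta\to\kappa$.

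Now take affine codes that meet the cost constraint, and a standard Gaussian variable $\zeta$. Use the disturbance
$$
d_t=-\mathbf E\{A_{t+1}|M,\zeta,W^{t-1}\}+\zeta\,\mathbf 1[t=1]\quad(t<n),\qquad d_n=0.
$$
It is well defined because $A_{t+1}$ does not depend on $d_t$. Its power is at most its cost plus $1/n$. If the power exceeded $\delta$, dilution would give $\delta\le\kappa+o(1)$. So for large $n$ the power is at most $\delta$.

The outputs are $Y_1=a_1(M)+W_1$ and
$$
Y_{t+1}=W_{t+1}+L_{t+1,t}W_t+\zeta\,\mathbf 1[t=1].
$$
Revealing $W_2,\dots,W_n$ to the decoder gives
$$
I(M;Y^n)\le\tfrac12\log\big(1+(1+L_{2,1}^2)\,\mathbf EA_1^2\big)=O(\log n),
$$
because $L_{2,1}^2\le\mathbf EA_2^2=O(n)$. Fano's inequality completes the proof. ∎

## V. Conclusion

Under (A1) and (A2), we characterized the CC capacity of a time-invariant LQG-POSS with a causal, message-aware disturbance by a finite-dimensional problem. The control part comes from a game Riccati recursion. The signalling part comes from the multipliers of the worst Gaussian test disturbance.

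We do not claim that (2) is a convex problem. For an individual nonlinear system, Corollary IV.1 gives only a lower bound. The converse at fixed $\delta>0$ without (A2) is not proved here.

## VI. Appendix

### A. Proof of Lemma III.2

*1) A multiplier for the power constraint.* By detectability, $F-LQ^{1/2}$ is stable for some $L$. Rewriting (1) with this matrix and using $R\succ0$ gives
$$
\mathbf E\sum_t|u_t|^2\le c_0\Big(n+\mathbf E\sum_t\big[\gamma(u_t)+|d_t|^2\big]\Big). \tag{15}
$$
Let $v_n(b)$ be the supremum of $\frac1n\mathbf E\sum_t[\gamma(u_t)+5\eta|u_t|^2]$ over disturbances of power at most $b$. By (15), we can fix $\eta>0$ so that $\limsup_nv_n(\delta)<\kappa'$.

For large $n$, the function $v_n$ is finite, nonnegative and nondecreasing. It is concave because disturbances can be mixed. So it has a supergradient $\tau_n\in[0,\kappa'/\delta]$ at $\delta$. Pass to a subsequence on which $\tau_n\to\tau$, and put
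$$
\gamma_i(u)=\gamma(u)-\tau|d|^2+i\eta|u|^2.
$$
For all large $n$ in this subsequence, every disturbance satisfies $\mathbf E\sum_t\gamma_4(u_t)\le n(\kappa'-\tau\delta)$.

*2) The recursion is well defined.* For $i\in\{2,3\}$, consider
$$
P_0=0,\qquad\|x\|^2_{P_{l+1}}=\min_a\max_d\big[\gamma_i(u)+\|\Phi_xu\|^2_{P_l}\big]. \tag{16}
$$
We show by induction that $P_l$ is defined and that, for these $n>l$ and every disturbance,
$$
\mathbf E\Big[\sum_{t\le n-l}\gamma_4(u_t)+\|X_{n-l+1}\|^2_{P_l}\Big]\le n(\kappa'-\tau\delta). \tag{17}
$$
The case $l=0$ was just proved. Assume (17) for $l$. Taking $d_{n-l}$ to be a large constant vector shows that $B_d^\top P_lB_d\preceq(\tau-4\eta)I$. Hence $\tau>0$, and the bracket in (16) is strictly concave in $d$.

Its maximum over $d$ is at least its value at $d=0$, so it is positive definite in $(x,a)$. Thus $P_{l+1}\succ0$ is defined. Choosing $d_{n-l}$ as the maximizer at $(X_{n-l},A_{n-l})$ gives (17) for $l+1$.

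*3) Boundedness for $i=2$.* The sequence $P_l$ is nondecreasing, since (16) is monotone and $P_1\succeq P_0$.

Consider the noise-free $l$-step game started at $x$. The controller splits the trajectory as $u=u'+u''$. The part $u''$ starts at $x$, has no disturbance, and uses a fixed stabilizing gain. The part $u'$ starts at $0$, receives the disturbance, and uses the minimizing gains of the recursion with $i=3$. Then $\sum\gamma_3(u')\le0$ and $\sum|u''|^2\le c_1|x|^2$.

For a suitable constant $c_2$,
$$
\gamma_2(u)=\gamma_3(u)-\eta|u|^2\le\gamma_3(u')+c_2|u''|^2.
$$
The maximizing disturbance for $i=2$ forces $\sum\gamma_2(u)\ge\|x\|_{P_l}^2$. Hence $P_l\preceq c_1c_2I$ for all $l$.

*4) Conclusion.* With $i=2$, choose $l\ge1$ such that $P_{l+1}-P_l\preceq\eta I$. Put $P=P_l$ and
$$
q^*(u)=\gamma_2(u)+\|\Phi_xu\|_P^2-\|x\|^2_{P_{l+1}}.
$$
Completing the squares in $d$ and then in $a$ gives the form in (9). Moreover, $q+\eta|u|^2\le q^*\le q+2\eta|u|^2$. Therefore
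$$
\mathbf E\big[q^*(u_t)+\eta|u_t|^2\big]\le\mathbf E\big[\gamma_4(u_t)+\|X_{t+1}\|_P^2-\|X_t\|_P^2\big]-\kappa_P.
$$
Sum over $t_0\le t\le n-l$. Now (17), together with $\gamma_4\ge-\tau|d|^2$ for $t<t_0$, gives (10). ∎

### B. Proof of Lemma III.4

Fix $r_1\in(r',r)$ and a small $\epsilon>0$. Constants below do not depend on $\epsilon$.

Let $\mathcal P$ be the convex set of points $p=(\Theta,\mathsf K,\mathsf F,\mathcal I,S,\mu,\alpha)$ with $\mathcal M\succeq0$, $\Theta\succeq0$, $S\succeq0$ and $\mu,\alpha>0$. Define
$$
f(p)=-2\mu r_1+\alpha(\operatorname{tr}S+1/\epsilon)-\epsilon\log\alpha-2\epsilon\log\mu,
$$
$$
\mathcal L(p,\Pi)=\mathcal L_0(\Pi)+\alpha\log\det(I+U)+f(p),\qquad g(p)=\sup_{\Pi\succeq0}\mathcal L(p,\Pi).
$$

*1) A strictly feasible point.* Choose $t_1$ with $\Sigma^\circ_{t_1+1}\succ0$. Let $\Theta^0$ be the average of $\operatorname{diag}(\Sigma_t^\circ,I)$ over $t\le t_1$. Then
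$$
t_1\mathcal W(\Theta^0)=\sum_{t\le t_1}\big[\mathcal N(\operatorname{diag}(\Sigma_t^\circ,I))-\iota\Sigma^\circ_{t+1}\iota^\top\big]+\iota\Sigma^\circ_{t_1+1}\iota^\top\succ0,
$$
because each bracket is positive semidefinite with a positive definite output block. After a small perturbation we also have $\Theta^0\succ0$.

Take $\mathsf K=d^*$, $\mathsf F=0$, $S=I$ and $\mathcal I$ large. This point is strictly feasible. It has $g<\infty$, since the terms linear in $\Pi$ have a negative definite coefficient and the others grow logarithmically.

*2) Existence of a minimizer.* Since $\mathsf T$ is injective, $\mathcal L$ is strictly concave in $\Pi$. If $g(p)<\infty$, then $\mathcal L_0\le\text{const}-\alpha\log\det(I+U)$, which tends to $-\infty$ as $\Pi\to\infty$. By concavity, $\mathcal L_0$ then decreases at least linearly. So $\mathcal L(p,\cdot)$ has a unique maximizer $\Pi(p)$.

If $p_j\to p$ in $\mathcal P$, the concave functions $\mathcal L(p_j,\cdot)$ converge locally uniformly. Comparing values on a small sphere around $\Pi(p)$ gives
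$$
\Pi(p_j)\to\Pi(p),\qquad g(p_j)\to g(p). \tag{18}
$$
Lemma III.3 applies at strictly feasible points, and these are dense in $\mathcal P$. Hence, throughout $\mathcal P$,
$$
g(p)\ge2\mu r-\beta+\eta\operatorname{tr}\Theta+f(p). \tag{19}
$$

On a sublevel set of $g$, (19) confines $\mu$ and $\alpha$ to compact subsets of $(0,\infty)$, and it bounds $\Theta$ and $S$. The inequality $g(p)\ge\mathcal L(p,I)$ and (9) then bound $\mathcal I$ and $\mathsf K$. Finally, $\mathcal M\succeq0$ bounds $\mathsf H$, and hence $\mathsf F$. Since $g$ is lower semicontinuous, it has a minimizer $p$. Write $\Pi=\Pi(p)$.

At this point $S\succ0$. Indeed, suppose $Ss=0$ with $s\neq0$, and put $z=(s,\Gamma_2s)$. Then $q^*(\mathsf Tz)\le0$, so $\mathcal L(p,\lambda zz^\top)\to\infty$ as $\lambda\to\infty$, a contradiction.

*3) Optimality conditions.* For $p'\in\mathcal P$, put $p_\lambda=p+\lambda(p'-p)$. By (18), as $\lambda\downarrow0$,
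$$
0\le g(p_\lambda)-g(p)\le\mathcal L(p_\lambda,\Pi(p_\lambda))-\mathcal L(p,\Pi(p_\lambda))=\lambda\nabla_p\mathcal L(p,\Pi)(p'-p)+o(\lambda).
$$
Thus $p$ minimizes the linear functional $\nabla_p\mathcal L(p,\Pi)$ over $\mathcal P$. The constraints on $S,\mu,\alpha$ are inactive. By Slater's condition there are multipliers
$$
\Lambda=\begin{pmatrix}\Lambda_0&\Lambda_1^\top\\ \Lambda_1&\Lambda_2\end{pmatrix}\succeq0,\qquad\Lambda_3\succeq0,\qquad\mathcal M\Lambda=0,\qquad\Theta\Lambda_3=0,
$$
such that $\mathcal L-\operatorname{tr}(\Lambda\mathcal M)-\operatorname{tr}(\Lambda_3\Theta)$ is stationary at $p$. Put
$$
\tilde q=q^*-\alpha(I+U)^{-1},\qquad\Xi=\iota^\top\Lambda_2\iota,\qquad K=\Pi_{11},\qquad K^+=\mathsf F\Pi^+\mathsf F^\top,
$$
$$
\Delta=\operatorname{diag}(S,0)+\mathsf T^\top\tilde q\mathsf T,\qquad\mathsf N=\tilde q\mathsf T\Pi+\Phi^\top\Lambda_1.
$$
Differentiating in $\mathcal I,\mathsf F,\mathsf K,\Theta,S,\mu,\alpha$, in this order, gives
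$$
\Lambda_0=\mu\Pi^+-\Pi^+\mathsf F^\top S\mathsf F\Pi^+,\qquad\iota^\top\Lambda_1=-S\mathsf F\Pi^+,\qquad\text{the }d\text{-rows of }\mathsf N\text{ vanish}, \tag{20}
$$
$$
\mathsf J^\top(\tilde q+\Phi^\top\Lambda_2\Phi)\mathsf J+\Lambda_3=\operatorname{diag}(\Xi,0),\qquad K=K^++\alpha I, \tag{21}
$$
$$
\mu\big[\log\det(I+\Pi\mathcal I)-2r_1\big]=2\epsilon,\qquad\alpha\big[\log\det(I+U)+\operatorname{tr}S+1/\epsilon\big]=\epsilon. \tag{22}
$$
In particular, $\alpha\le\epsilon^2$ and $\alpha\operatorname{tr}S\le\epsilon$.

Congruences preserve the constraint $\Pi\succeq0$, so maximality gives $(\nabla_\Pi\mathcal L)\Pi=0$. Here
$$
\nabla_\Pi\mathcal L=\mu\mathcal I(I+\Pi\mathcal I)^{-1}+(I+\mathcal I\Pi)^{-1}\mathsf F^\top S\mathsf F(I+\Pi\mathcal I)^{-1}-\Delta.
$$
Since $(I+\mathcal I\Pi)^{-1}=I-\mathcal I\Pi^+$, this condition reads
$$
\mathcal I\Lambda_0+\mathsf F^\top S\mathsf F\Pi^+=\Delta\Pi. \tag{23}
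$$

From $\mathcal M\Lambda=0$ we have $\mathsf H^\top\Lambda_1=-\mathcal I\Lambda_0$. With (20) and (23), this gives
$$
\mathsf T^\top\Phi^\top\Lambda_1=\mathsf H^\top\Lambda_1+\mathsf F^\top\iota^\top\Lambda_1=-\Delta\Pi.
$$
This proves the first identity below. The second follows from (20), (23) and $(I+\Pi\mathcal I)\Pi^+=\Pi$:
$$
\mathsf T^\top\mathsf N=-\operatorname{diag}(S,0)\Pi,\qquad\Lambda_0+\Pi\Delta\Pi=\mu\Pi. \tag{24}
$$

*4) The cost.* By (21) and (22),
$$
\mathcal L_0(\Pi)=2\mu r_1+2\epsilon-\alpha\operatorname{tr}S-\operatorname{tr}(q^*U),\qquad\alpha\log\det(I+U)\le\epsilon.
$$
So (19) gives $\operatorname{tr}(q^*U)+\alpha\operatorname{tr}S\le\beta+3\epsilon$.

Pairing the first equation in (21) with any $\Theta'\succeq0$ gives
$$
\operatorname{tr}(\Lambda_2K_V)=\operatorname{tr}(\Lambda_2\mathcal W(\Theta'))+\operatorname{tr}(\tilde q\mathsf J\Theta'\mathsf J^\top)+\operatorname{tr}(\Lambda_3\Theta'). \tag{25}
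$$
By $\mathcal M\Lambda=0$, (21) and (23),
$$
\operatorname{tr}(\Lambda_2\mathcal W)=\operatorname{tr}(\mathcal I\Lambda_0)=\operatorname{tr}(\tilde q\mathsf T\Pi\mathsf T^\top)+\alpha\operatorname{tr}S.
$$
Taking $\Theta'=\Theta$ in (25) and using $\tilde q\preceq q^*$, we obtain
$$
\operatorname{tr}(\Lambda_2K_V)=\operatorname{tr}(\tilde qU)+\alpha\operatorname{tr}S\le\beta+3\epsilon. \tag{26}
$$
Taking $\Theta'=\Theta^0$ in (25) now shows that $\Lambda_2$ is bounded uniformly in $\epsilon$. Hence $\alpha\operatorname{tr}\Xi\le\epsilon$ for small $\epsilon$.

*5) The forms.* Let $m$ range over the range of $\Pi$, which has dimension $k\le n_x+n_a$. Write $z=\Pi m=(s,a)$, and define $\Gamma_1m=a$. Put $S_1=S+\Xi\succ0$ and
$$
\mathcal S(m,x)=\mu\|m\|_\Pi^2+\|x-s\|^2_{S_1}-\|x\|_S^2,\qquad\mathcal Z(m,v)=\|(m+\mathcal Iz,\ v-\iota\mathsf Fz)\|_\Lambda^2. \tag{27}
$$
Then $\mathcal Z\succeq0$ and $\mathcal Z_{vv}=\Lambda_2$.

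Any $u=(x,\Gamma_1m,d)$ can be written as $\mathsf Tz+\mathsf Jh$, with $h=(e,d-\mathsf Kz)$ and $e=x-s$. Moreover,
$$
(m+\mathcal Iz,\ \Phi u-\iota\mathsf Fz)=\mathcal M(z,0)+(m,\Phi\mathsf Jh).
$$
Since $\Lambda\mathcal M=0$, it follows that
$$
\mathcal Z(m,\Phi u)+\tilde q(u)=\big[\|m\|^2_{\Lambda_0}+\tilde q(\mathsf Tz)\big]+2(\mathsf Jh)^\top\mathsf Nm+\|\mathsf Jh\|^2_{\tilde q+\Phi^\top\Lambda_2\Phi}.
$$
By (24), the bracket equals $\mu\|m\|_\Pi^2-\|s\|_S^2$. By (20) and (24), $\mathsf Nm=(-Ss,0,0)$, so the middle term is $-2e^\top Ss$. By (21), the last term is at most $\|e\|_\Xi^2$. Adding these gives
$$
\mathcal Z(m,\Phi u)+\tilde q(u)\le\mathcal S(m,x). \tag{28}
$$

Next, $\Pi^+(m+\mathcal Iz)=z$. Expanding (27) with (20) therefore gives
$$
\mathcal Z(m,\iota x)=\mu\|m\|^2_{\Pi+\Pi\mathcal I\Pi}+\|x-\mathsf Fz\|_{S_1}^2-\|x\|_S^2.
$$
With the inverse taken on the range of $\Pi$, we have $\Pi(\Pi+\Pi\mathcal I\Pi)^{-1}\Pi=\Pi^+$. So the minima over $m$ of $\mathcal S(m,x)$ and $\mathcal Z(m,\iota x)$ have matrices
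$$
(S_1^{-1}+K/\mu)^{-1}-S\qquad\text{and}\qquad(S_1^{-1}+K^+/\mu)^{-1}-S,
$$
respectively. At $m=0$ both forms equal $\|x\|_\Xi^2$. Since $K\succeq K^+$, (C3) holds.

The blocks $\mathcal S_{mm}$ and $\mathcal Z_{mm}$ are positive definite, and
$$
\begin{aligned}
\log\frac{\det\mathcal Z_{mm}}{\det\mathcal S_{mm}}&=\log\det(I+\Pi\mathcal I)-\log\frac{\det(I+S_1K/\mu)}{\det(I+S_1K^+/\mu)}\\
&\ge2r_1+\frac{2\epsilon-\alpha\operatorname{tr}S_1}{\mu}\ \ge\ 2r_1.
\end{aligned} \tag{29}
$$
Here we used (21), (22), the concavity of $\log\det$, and $\alpha\operatorname{tr}S_1\le2\epsilon$.

*6) Strict inequalities.* When $d=d^*(x,a)$, we have $|u|^2\le c_3(|x|^2+\|a-\Gamma_2x\|_{R_a}^2)$. Use this $d$ in (28). Since $\tilde q\succeq q^*-\alpha I$, we obtain $\mathcal S(m,x)\ge-c_3\alpha|x|^2$ for small $\epsilon$.

Add $2c_3\alpha|x|^2$ to $\mathcal S$ and $2c_3\alpha|v|^2$ to $\mathcal Z$. Both forms become positive definite, while (C3) and (29) are unchanged. By (9) and (28), for small $\epsilon$,
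$$
\mathcal Z(m,\Phi u)+q(u)\le\mathcal S(m,x)-\tfrac\eta2|u|^2.
$$

Finally, replace $\mathcal Z(m,v)$ by $\mathcal Z(\theta m,v)$, with $\theta<1$ close to $1$. This preserves (C3). The identity
$$
\mathcal Z(\theta m,v)=\theta\mathcal Z(m,v)+(1-\theta)\mathcal Z(0,v)-\theta(1-\theta)\mathcal Z(m,0)
$$
shows that (C2) holds strictly once $(1-\theta)\mathcal Z(0,\Phi u)\le\frac\eta4|u|^2$. Condition (C1) holds by Lemma III.2.

We have obtained a certificate with $r_c\ge r_1+k\log\theta\ge r'$. By (26),
$$
\kappa_c+\tau\delta\le\kappa_P+\beta+\tau\delta+O(\epsilon)=\kappa'+O(\epsilon),
$$
which is at most $\kappa''$ for small $\epsilon$. ∎
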